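# Which Labels Are Certain? An Exact Solution of Trace Norm Completion for Pairwise Label Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which entries of a pairwise label matrix are recovered by trace norm minimization when the observations may be too few to recover all of them. We solve the convex program exactly, for every label matrix and every set of observed entries. The solution takes two steps: balance a load over the graph of observed positive labels, then apply an explicit formula to the loads. This describes all minimizers and identifies the entries that all of them get right. Under random sampling, a positive fraction of the positive labels of a class is recovered if and only if the mean number of observed positive labels per row exceeds $e^{1/\sqrt2}/\sqrt2\approx1.434$. The whole matrix is recovered, with high probability, at the moment the last row or column receives a positive label.

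## 1 Introduction

A pairwise label matrix records which pairs of examples share a class. Yang and Jin [1] estimate it in two steps. They first complete the sub-matrix on $m$ labeled examples by trace norm minimization, and then extend it to all examples through the top eigenvectors of a similarity matrix. They show that the first step succeeds from about $512\,p_{\min}^{-2}\,m\log^2(2m)$ random entries, where $p_{\min}$ is the smallest class proportion.

Such a guarantee is a sufficient condition for recovering every entry. It does not say what the program returns when labels are scarcer, or which of the returned labels are right. The usual dual certificate is of little help here, because it certifies the true matrix, which is then typically not a minimizer.

In this paper, we determine what the first step computes. We call an entry **certain** if every minimizer gives it its true value, and we characterize the certain entries with no assumption on the class sizes or the observed set.

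In summary: (i) the program has a closed-form solution in terms of balanced loads; (ii) with $O(m)$ random observations, the fraction of certain positive labels undergoes a phase transition at an explicit constant; (iii) full recovery occurs at an exact hitting time, near $p_{\min}^{-1}m\log m$ observations, and no similarity matrix lets the algorithm of [1] succeed earlier.

## 2 Related Work

For general incoherent matrices, the theory begun by Candès and Recht [2] has recently reached the optimal order of $\mu rm\log m$ random entries [3, 4]. For a label matrix, this gives $Cp_{\min}^{-1}m\log m$, with $C=2^{38}$ in [3]. For this family we obtain the constant $1$, the limit law and the hitting time. We also treat $O(m)$ observations, where these guarantees do not apply.

For deterministic observations, Bhojanapalli and Jain [5] give sufficient conditions based on a spectral gap. Cosse and Demanet [6] note that the trace norm can fail even in rank one, and replace it by a stronger relaxation. Minimum trace norm completion on disjoint complete bipartite patterns appears in [7]. The closest antecedent of our full recovery criterion is Hopenwasser's interpolation theorem [8]. It gives Hall-type conditions for a contraction with a prescribed zero pattern to map one vector to another, and such a contraction is a dual certificate in rank one. To our knowledge, the minimizers for an arbitrary pattern, and the entries they recover, have not been described even in rank one.

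Our analysis uses several existing tools. Balanced loads are due to Hajek [9], and their symmetric form appears in [10]. We also use the Karp–Sipser analysis of matchings [11, 12] and the classical counting argument for perfect matchings and their hitting times [13, 14]. Percolation of other sets defined by maximum matchings has been studied in physics. In particular, Bauer and Golinelli [15] locate a transition for the kernel of a random graph at mean degree $1.4215\ldots$, slightly below our threshold.

## 3 The Problem and A Simple Algorithm

### 3.1 Problem Definition

Let $m$ examples form $r$ classes of sizes $m_1,\dots,m_r$. Set $\widehat Z_{ij}=1$ if $i$ and $j$ share a class, and $\widehat Z_{ij}=0$ otherwise. As in [1], we observe a set $\Sigma\subseteq[m]\times[m]$ of ordered pairs.

Let $G$ be the bipartite graph whose vertices are the rows and the columns and whose edges are the observed ones. Write $G_k$ for its restriction to class $k$. In subscripts, $i$ denotes a row vertex and $j$ a column vertex. Given vertex weights $w_v>0$, consider

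$$\min_M\ \big\|\big(\sqrt{w_iw_j}\,M_{ij}\big)_{ij}\big\|_{tr}\quad\text{s.t.}\quad M_{ij}=\widehat Z_{ij}\ \ \forall(i,j)\in\Sigma. \tag{1}$$

The program of [1] has unit weights, which is our default. General weights give the weighted trace norm of [16].

### 3.2 A Simple Algorithm

**Balance the loads.** Each non-isolated vertex $u$ divides its weight among its neighbors, sending $\sigma_{uv}\ge0$ to $v$, with $\sum_v\sigma_{uv}=w_u$. The *load* of $v$ is $\tau_v=\sum_u\sigma_{uv}/w_v$. We require

$$\tau_u\tau_v\ge1\ \text{ on every edge, with equality whenever }\sigma_{uv}>0. \tag{2}$$

Such loads exist and are unique. Lemma 1 in the supplementary material computes them by a convex quadratic program.

**Fill in the matrix.** Set

$$M^*_{ij}=\begin{cases}\min\{1,\sqrt{\tau_i\tau_j}\}&\text{if row $i$ and column $j$ are connected in }G,\\0&\text{otherwise.}\end{cases} \tag{3}$$

**Remarks on the Algorithm.** The algorithm ignores the observed zeros and computes no singular values, yet we will see that it solves (1). The proof also applies to a rectangular all-ones matrix. Taking $w_i=x_i^2$, $w_j=y_j^2$ and changing signs therefore describes ordinary trace norm completion of any rank-one matrix $xy^\top$ without zero entries.

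## 4 Theoretical Results

We first introduce some notation. An edge is *tight* if $\tau_u\tau_v=1$. A *cell* is a connected component of the tight edges. The cells partition the non-isolated vertices, and no weight is sent between cells.

If a cell $X$ has row weight $a_X$ and column weight $b_X$, its columns have load $\lambda_X=a_X/b_X$ and its rows have load $1/\lambda_X$. We call $\lambda_X$ its *ratio*. Two distinct cells are *linked* if $\Sigma$ has an entry with its row in one and its column in the other. Define

$$K^*_{XY}=\exp\big(-\tfrac14|\log\lambda_X-\log\lambda_Y|\big)$$

for cells in the same component of $G$, and $K^*_{XY}=0$ otherwise.

**Theorem 1.** *For all $\widehat Z$, $\Sigma$ and $w$, the optimal value of (1) is $\sum_X\sqrt{a_Xb_X}$, and $M^*$ attains it. The minimizers are exactly the matrices that vanish on isolated rows and columns and satisfy*

$$M_{ij}=(\lambda_Y/\lambda_X)^{1/4}K_{XY}\qquad(\text{row }i\in X,\ \text{column }j\in Y), \tag{4}$$

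*where $K$ is positive semidefinite, has unit diagonal, and equals $K^*$ on linked pairs. Moreover:*

1. *A positive label $(i,j)$ is certain if and only if $i$ and $j$ lie in cells $X$ and $Y$, possibly equal, such that some row of $X$ is adjacent to some column of $Y$.*
2. *A zero label $(i,j)$ is certain if and only if $i$ or $j$ is isolated, or their cells are linked.*

This also settles when the full algorithm of [1] is exact. Let $Z$ be the label matrix of all examples, $U$ the eigenvector matrix, and $\widehat U$ its rows on the labeled examples. From a minimizer $M$, that algorithm outputs $Z'=U\widehat U^\dagger M(\widehat U^\dagger)^\top U^\top$.

**Corollary 1.** *With unit weights, $\widehat Z$ is the unique minimizer if and only if every $G_k$ is connected and has a perfect matching, and every two classes have an observed entry between them. For any $U$, $Z'=Z$ implies $M=\widehat Z$. The converse holds if $\widehat U$ has full column rank and the column space of $U$ contains that of $Z$.*

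Next, we consider a linear number of observations. We write whp for "with probability tending to one", and put $p_{\min}=\min_kp_k$ and

$$c^*=e^{1/\sqrt2}/\sqrt2=1.4340\ldots$$

**Theorem 2.** *Fix $r$ and $c>0$, and let $m\to\infty$ with $m_k/m\to p_k>0$. Observe each entry independently with probability $c/m$. Let $\theta_k$ be the fraction of the $m_k^2$ positive labels of class $k$ that are certain.*

1. *If $cp_k\le c^*$, then $\theta_k\to0$ in probability.*
2. *If $cp_k>c^*$, then whp $\theta_k\ge\delta$, for some $\delta>0$ depending only on $cp_k$.*
3. *Whp at least a fraction $1-12e^{-cp_{\min}/4}$ of all $m^2$ entries is certain.*

The graph $G_k$ has a giant component as soon as $cp_k>1$. For $1<cp_k\le c^*$, the observations thus imply a positive fraction of the positive labels, while the program makes almost none of them certain. Theorem 1 gives a remedy. With $w_v=\max\{1,\deg_Gv\}$, the choice $\sigma\equiv1$ satisfies (2). The cells are then the nontrivial components of $G$, and the threshold drops to $1$.

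Finally, we locate full recovery.

**Theorem 3.** *Reveal the entries in uniformly random order. Suppose $\min_km_k\to\infty$, with $r$ arbitrary. Whp, $\widehat Z$ is the unique minimizer exactly from the first time at which every row and column contains an observed one.*

*In particular, suppose $r$ is fixed, $m_k=p_km+o(m/\log m)$ with $p_k>0$, and $q$ classes have $p_k=p_{\min}$. For fixed $x$, the probability of full recovery from $\lfloor p_{\min}^{-1}m(\log m+x)\rfloor$ entries tends to $\exp(-2qp_{\min}e^{-x})$.*

**Sketch of Proofs.** The loads express the objective as a constant plus a sum of squares. The squares vanish when the factor vectors in each cell are parallel and have prescribed lengths. The remaining constraints prescribe angles between cells, and these are realizable because the kernel $e^{-|s-t|}$ is positive definite. Theorem 2 then asks when a cell has linear size. The cells of ratio one form a random graph conditioned on having a perfect matching, which percolates at $c^*$. Separate arguments show that other cells do not percolate earlier, and that a large cell persists beyond mean degree $e$. Complete proofs are in the supplementary material.

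## 5 Examples

We give two exact computations, each with one class.

**Comparing one example with all others.** Let $m\ge3$, and observe the first row and first column. These entries imply every label. There are two linked cells, of ratios $m-1$ and $1/(m-1)$. The minimizer is unique and has trace norm $2\sqrt{m-1}$. It fills every missing entry with $1/(m-1)$.

**A correct label can hurt.** Let $m=3$ and $\Sigma=\{(1,1),(2,1),(2,2)\}$. There is one cell, and the entry $(1,2)$ is certain. Observing $(3,1)$ as well produces cells of ratios $2$ and $1$. Every minimizer now has $M_{12}=1/\sqrt2$.

## 6 Conclusions

Trace norm completion of a label matrix reduces to load balancing. The reduction gives all minimizers, all certain entries, and the thresholds for partial and full recovery. Our analysis assumes correct labels and concerns exact values of entries. Noisy labels, and approximate recovery below $c^*$, remain open.

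# Supplementary Material

## A Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Every finite bipartite graph with positive vertex weights has unique loads satisfying (2).*

*Proof.* Choose the amounts sent by the rows to minimize $\sum_jw_j\tau_j^2$. By convexity, a choice is optimal if and only if each row sends only to its least loaded neighbors. By strict convexity, the optimal column loads are unique.

For a non-isolated row, $\min_{j\sim i}\tau_j>0$, since some least loaded neighbor receives weight from it. Put $\tau_i=1/\min_{j\sim i}\tau_j$ and $\sigma_{ji}=\tau_i\sigma_{ij}$. Then row $i$ receives $\tau_iw_i$, and a non-isolated column sends $\sum_i\sigma_{ij}/\tau_j=w_j$. So (2) holds.

Conversely, (2) forces each row to send only to its least loaded neighbors, and it forces the above formula for $\tau_i$. ∎

**Proof of Theorem 1.** By the factorization formula for the trace norm, the objective of (1) is the minimum of

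$$\Phi=\tfrac12\sum_iw_i\|x_i\|^2+\tfrac12\sum_jw_j\|y_j\|^2$$

over all factorizations $M_{ij}=\langle x_i,y_j\rangle$, and this minimum is attained. Let $\Phi_0\ge0$ be the contribution of the isolated vertices. For feasible $M$ we have $\langle x_i,y_j\rangle=1$ on edges, so

$$\begin{aligned}\Phi&=\Phi_0+\tfrac12\sum_{ij}\sigma_{ij}\big(\|x_i\|^2+\|y_j\|^2/\tau_j\big)\\&=\Phi_0+\sum_jw_j\sqrt{\tau_j}+\tfrac12\sum_{ij}\sigma_{ij}\big\|x_i-\tau_j^{-1/2}y_j\big\|^2.\end{aligned}$$

Hence $\Phi\ge\sum_jw_j\sqrt{\tau_j}=\sum_X\sqrt{a_Xb_X}$.

Suppose equality holds. The vectors of isolated vertices vanish, and $x_i=\tau_j^{-1/2}y_j$ whenever $\sigma_{ij}>0$. Every non-isolated vertex lies on such an edge, so $\|x_i\|=\tau_i^{1/4}$ and $\|y_j\|=\tau_j^{1/4}$. On every tight edge, equality then holds in the Cauchy–Schwarz inequality. Thus each cell has a unit vector $z_X$ with

$$x_i=\lambda_X^{-1/4}z_X,\qquad y_j=\lambda_X^{1/4}z_X\qquad(i,j\in X).$$

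This is (4), with $K$ the Gram matrix of the $z_X$. Conversely, any unit vectors $z_X$ give $\Phi=\sum_X\sqrt{a_Xb_X}$.

We next determine when (4) is feasible. An edge from a row of $X$ to a column of $Y$ has $\lambda_Y\ge\lambda_X$ by (2). It requires $K_{XY}=(\lambda_X/\lambda_Y)^{1/4}=K^*_{XY}$. An observed zero between two cells joins different classes and requires $K_{XY}=0=K^*_{XY}$. Observed entries in isolated rows and columns are zeros. So feasibility means exactly that $K=K^*$ on linked pairs.

To see that such a $K$ exists, group together the cells with the same component and ratio, and let $J$ be the cell-by-group incidence matrix. The kernel $e^{-|s-t|/4}$ is strictly positive definite, so $K^*=J\Theta J^\top$ with $\Theta\succ0$. Therefore $K^*$ is admissible and the lower bound is attained. Substituting $K^*$ in (4) gives (3).

Distinct cells in one group are not linked, since an observed entry between them would be a tight edge. For small $\eta>0$, the matrix

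$$J(\Theta-\eta I)J^\top+\eta I$$

is therefore admissible and positive definite. Its entry at any unlinked pair of distinct cells can be perturbed, so no entry of $M$ between such cells is certain.

All other entries equal those of $M^*$ in every minimizer. Among them, the zero labels are correct. A positive label is correct if an edge joins a row of $X$ to a column of $Y$, which includes the case $X=Y$. If the cells are linked only in the other direction, then $\lambda_Y<\lambda_X$ and the value is $\sqrt{\lambda_Y/\lambda_X}<1$. If $i$ or $j$ is isolated, the value is $0$. ∎

**Proof of Corollary 1.** If $G_k$ has a perfect matching, sending weight along it gives $\tau\equiv1$ on $G_k$. If $G_k$ is also connected, it is one cell.

Conversely, suppose $M^*=\widehat Z$. Then $G_k$ is connected, and $\tau_i\tau_j\ge1$ for all its rows and columns. Its cells therefore have equal ratios, so all its edges are tight and it is one cell of ratio one. The matrix $(\sigma_{ij})$ on this cell is doubly stochastic, and Birkhoff's theorem gives a perfect matching. The first claim now follows from Theorem 1.

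Suppose $Z'=Z$. Restricting to the labeled examples gives $\Pi M\Pi=\widehat Z$, where $\Pi=\widehat U\widehat U^\dagger$ is an orthogonal projection. Write $M=PQ^\top$ with $\|P\|_F^2=\|Q\|_F^2=\|M\|_{tr}\le\|\widehat Z\|_{tr}=m$. Then

$$m=\operatorname{tr}\widehat Z=\langle\Pi P,\Pi Q\rangle\le\|\Pi P\|_F\|\Pi Q\|_F\le m.$$

Hence $\Pi P=P$, $\Pi Q=Q$ and $M=\widehat Z$. For the converse, write $Z=UAU^\top$ and use $\widehat U^\dagger\widehat U=I$. ∎

## B Proof of Theorem 2

Fix a class, and write $n=m_k$, $p=c/m$ and $d=cp_k$. In this section $G$ denotes $G_k$, the random bipartite graph $G(n,n,p)$ with $np\to d$. Define $\omega$ by $\omega e^\omega=d$, so that $d\le c^*$ if and only if $\omega^2\le1/2$.

Call a vertex *light*, *even* or *heavy* if its load is below, equal to or above $1$. Let $B$ be the set of even vertices, and $n_0$ its number of rows. Write $\Gamma(S)$ for the neighborhood of $S$.

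We use three standard facts.

- **(F1)** Seen from a uniform row or a uniform column, $G$ converges locally in probability to the Poisson($d$) Galton–Watson tree.
- **(F2)** [11; 12, Theorem 2]. Let $f$ be the smallest root of $f=e^{-de^{-df}}$, and let $g=e^{-df}$. Then $f\le\omega/d\le g$, with equality throughout if $d\le e$. The matching number $\nu$ of $G$ satisfies $\nu/n\to2-f-g-dfg$ in probability.
- **(F3)** [14]. Consider an Erdős–Rényi graph on $h\to\infty$ vertices with limiting mean degree $\alpha$. If $\alpha>1$, whp it has a component of size $(\zeta+o(1))h$, where $\zeta>0$ solves $\zeta=1-e^{-\alpha\zeta}$. If $\alpha\le1$, then for each $\eta>0$ there is an $R$ such that whp at most $\eta h$ vertices lie in components larger than $R$.

### B.1 The even cells

Let $P_h$ be the probability that $G(h,h,p)$ has a perfect matching, and let $H_h$ be this graph conditioned on having one.

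The cells of ratio one are the components of $G[B]$, which has a perfect matching by Birkhoff's theorem. Replacing $G[B]$ by any graph on $B$ with a perfect matching preserves all loads, since sending weight along that matching satisfies (2). Consequently, given $B$, the graph $G[B]$ is distributed as $H_{n_0}$.

**Lemma 2.** *Let $p\to0$.*

*(a) If $ph\le\kappa<1$ with $\kappa$ fixed, then $(1-\kappa)^2h!\,p^h\le P_h\le h!\,p^h$. Moreover, any whp property of the component sizes of $G(h,2p-p^2)$ holds whp for $H_h$, with sizes counted in rows.*

*(b) If $ph\ge0.51$, then whp $H_h$ has a component with at least $\delta_0/p$ rows, where $\delta_0>0$ is absolute.*

*Proof.* The upper bound in (a) is a union bound. For the lower bound, plant a fixed perfect matching and include the other edges independently. The planted matching is the only one if there is no alternating cycle. There are at most $h^l/l$ possible alternating cycles with $l$ unplanted edges. By Harris's inequality, for $p\le1/2$ none is present with probability at least

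$$\prod_{l\ge2}(1-p^l)^{h^l/l}\ge\exp\Big(-2\sum_{l\ge1}\kappa^l/l\Big)=(1-\kappa)^2.$$

Summing over the $h!$ possible unique matchings proves the lower bound.

By a union bound over matchings, an isomorphism-invariant event is therefore at most $(1-\kappa)^{-2}$ times as likely in $H_h$ as in the planted graph. Contracting the planted matching gives $G(h,2p-p^2)$. This proves (a).

For $0.51\le ph\le0.9$, part (b) follows from (a) and (F3). For larger $h$, repeatedly remove the component of the first remaining row. Given the removed components, the remainder is distributed as $H_{h'}$. Stop as soon as $ph'\le0.9$. Either the last component removed had at least $0.1/p$ rows, or $ph'\ge0.8$ and the previous case applies. ∎

To find $n_0$, we mark directed edges in stages, as in the Karp–Sipser analysis. At stage $0$ nothing is marked. At stage $t+1$:

- $u\to v$ is *free* if every $z\to u$ with $z\ne v$ was taken at stage $t$;
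- $u\to v$ is *taken* if some $z\to u$ with $z\ne v$ was free at stage $t$.

By induction, marks persist and no edge receives both.

**Lemma 3.** *At any stage, a vertex with a free incoming edge is not light, and one with two is heavy. A vertex whose incoming edges are all taken is light. A vertex with one free incoming edge and all others taken is even.*

*Proof.* We prove two claims together by induction on the stage.

(i) If $z\to u$ is taken and $\tau_u\ge1$, then $\sigma_{zu}=0$.

(ii) If $u\to v$ is free and $\tau_u\ge1$, then $\sigma_{vu}=\tau_u=\tau_v=1$.

For (i), some $z'\to z$ with $z'\ne u$ was free earlier. If $\sigma_{zu}>0$, then (2) gives $\tau_z\le1$ and $\tau_{z'}\ge1$. By (ii), $z$ sends its whole unit to $z'$, a contradiction. For (ii), claim (i) shows that $u$ receives only from $v$. So $1\le\tau_u=\sigma_{vu}\le1$, and the edge is tight.

Now suppose $u\to v$ is free and $\tau_v\le1$. Then $\tau_u\ge1$, so $\tau_v=\sigma_{vu}=1$, which can hold for only one $u$. This proves the first sentence. The second follows from (i), since a vertex of load at least one must receive something. For the third, let $u\to v$ be the free edge. Then $v\to u$ is free at the next stage and $\tau_v\ge1$, so (ii) gives $\tau_v=1$. ∎

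On the Galton–Watson tree, let $f_t$ and $1-g_t$ be the probabilities that an edge from a child to its parent is free and taken at stage $t$. Then

$$f_0=0,\qquad g_0=1,\qquad f_{t+1}=e^{-dg_t},\qquad g_{t+1}=e^{-df_t},$$

so $f_t\uparrow f$ and $g_t\downarrow g$.

If $d<e$, almost surely all edges into the root are eventually marked, and the number of free ones is Poisson($\omega$). Lemma 3 and (F1) give $n_0/n\to\omega e^{-\omega}$, that is,

$$pn_0\to\omega^2<1\quad\text{in probability}. \tag{5}$$

For $c^*<d<e$ we have $2\omega^2>1$. Lemma 2(a) and (F3) then give a cell with linearly many rows and columns. All entries inside a cell are certain, so part 2 holds in this range.

### B.2 The case $d\le c^*$

We show that for every $\eta>0$ there is an $R$ such that whp at most $\eta n$ vertices lie in cells larger than $R$. By Theorem 1, the number of certain positive labels is then at most $\eta n^2+R^2|E(G)|$, which proves part 1.

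For even cells, the claim follows from (5), Lemma 2(a) and (F3). Every other cell has more light vertices than heavy ones, so it suffices to count light vertices.

Let $L$ be an even integer, and let $u_0,v_1,u_1,\dots,v_L,u_L$ be a path in such a cell, with the $u_l$ light. The $v_l$ have a common load $\mu>1$. By Lemma 3, no $u_l$ has a free incoming edge from off the path. In addition, one of the following holds.

- If $\mu<2$, no $v_l$ is adjacent to two leaves, since each leaf sends its whole unit.
- If $\mu\ge2$, no two consecutive $v_l,v_{l+1}$ both have degree two, since both would need the whole unit of $u_l$.

With marks taken at a fixed stage $t$, these necessary conditions are local. In the Galton–Watson tree, the expected number of paths of length $2L$ from the root is $d^{2L}$. The vertices of such a path have independent Poisson($d$) families of off-path subtrees. The expected number of paths satisfying the conditions is therefore at most

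$$2\big(d^2e^{-df_t}\beta\big)^L,\qquad\beta=\max\Big\{(1+\ell)e^{-\ell},\ \sqrt{1-e^{-2d}}\Big\},\quad\ell=de^{-d}.$$

As $t\to\infty$, we have $d^2e^{-df_t}\to d\omega$. If $d\le1$, then $d\omega<1$. If $1\le d\le c^*$, then

$$d\omega\le\tfrac12e^{1/\sqrt2}<1.015,\qquad\ell>\tfrac13,\qquad e^{-2d}>0.056.$$

These give $\beta<0.972$ and $d\omega\beta<0.99$.

So for a large fixed $t$, the expectation tends to zero as $L\to\infty$. By (F1), all but an arbitrarily small multiple of $n$ light vertices have their cell within distance $2L$. The sizes of these neighborhoods are tight, again by (F1). This proves the claim. ∎

### B.3 The case $d\ge e$

For $d>e$ the marks no longer determine $B$. We first find many vertices of load close to one, and then show that they cannot all lie in small cells.

**Lemma 4.** *Let $d\ge e$ and fix $\epsilon\in(0,1/2)$. Whp, either $pn_0\ge0.51$, or one side of $G$ has at least $0.2/p$ vertices with load in $[1-\epsilon,1)$.*

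*Proof.* Let $\Lambda$ and $\Lambda'$ be the light rows and light columns. Let $S\subseteq\Lambda$ and $S'\subseteq\Lambda'$ be the rows and columns whose incoming edges are all taken at stage $t$. Every neighbor of such a vertex has two free incoming edges at stage $t+1$.

Put $\phi=1-g(1+df)$. By (F1) and (F2), for any $\eta>0$ and large $t$, the following hold whp:

- $|S|$ and $|S'|$ are within $\eta n$ of $fn$;
- $|\Gamma(S)|$ and $|\Gamma(S')|$ are at most $(\phi+\eta)n$;
- $n-\nu\le(f-\phi+\eta)n$.

Neighbors of light vertices are heavy, and heavy vertices send only to light ones. Thus $\Gamma(\Lambda)$ is the set of heavy columns, and $\sum_\Lambda\tau=|\Gamma(\Lambda)|$. Also $\sum_S\tau\le|\Gamma(S)|$ and $|\Lambda|-|\Gamma(\Lambda)|\le n-\nu$. Hence

$$\sum_{\Lambda\setminus S}(1-\tau)\le n-\nu-|S|+|\Gamma(S)|\le3\eta n.$$

So at most $3\eta n/\epsilon$ vertices of $\Lambda\setminus S$ have load below $1-\epsilon$. The same holds for $\Lambda'\setminus S'$.

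The number of heavy rows is $\sum_{\Lambda'}\tau\le|\Gamma(S')|+|\Lambda'\setminus S'|$. Counting all rows gives

$$n_0+|\Lambda\setminus S|+|\Lambda'\setminus S'|\ge(1-f-\phi-2\eta)n.$$

Finally, $d(1-f-\phi)=dg+df(dg-1)\ge1$, because $dg\ge\omega\ge1$. Taking $\eta$ small in terms of $d$ and $\epsilon$ finishes the proof. ∎

**Lemma 5.** *For sufficiently small $\epsilon=\epsilon(d)$, the following event has probability $o(1)$: $pn_0\le0.51$, at least $0.2/p$ rows have load in $[1-\epsilon,1)$, and each of their cells has fewer than $0.005/p$ rows.*

*Proof.* Suppose the event holds. Take the cells of ratio above one in increasing order of ratio, until their union $X$ has $a\ge0.005/p$ rows. If $X$ has $b$ columns, then

$$0.005\le pa\le0.01,\qquad(1-\epsilon)a\le b<a.$$

Put $h=n_0$ and $T=B\cup X$. We fix $(h,a,b)$ and show that $T$ satisfies two events.

The *inside event* $\mathcal I_T$ is that $T$ can be split into a part $B$ with $h$ rows and $h$ columns and a part $X$ with $a$ rows and $b$ columns, such that:

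- $G[B]$ has a perfect matching;
- no row of $X$ is adjacent to a column of $B$;
- in $G[X]$, every row has degree at least one and every column has degree at least two.

This holds because the rows of $X$ are light and its columns are heavy.

The *outside event* $\mathcal O_T$ is that $G-T$ has no even vertex, and every outside neighbor of $T$ is heavy in $G-T$. Deleting a union of cells preserves the other loads, so we need only exclude light outside neighbors. By (2), such a neighbor would be a row adjacent to a column $j$ of $X$, and its cell would have ratio in $(1,\tau_j]$. That cell either contains $j$ or was taken earlier, a contradiction.

For fixed $T$, the two events depend on disjoint sets of edges. We bound them separately.

*Outside.* For each set $T$ with $h+a$ rows and $h+b$ columns, fix a set $D_T$ of $a-b$ of its rows. Suppose $\mathcal O_T$ holds and $G[T\setminus D_T]$ has a perfect matching. By (2) and Lemma 1, $T\setminus D_T$ is then exactly the even set of $G-D_T$. Thus $G$ and $D_T$ determine $T$. Taking expectations gives

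$$P_{h+b}\sum_T\Pr(\mathcal O_T)\le\binom n{a-b}. \tag{6}$$

*Inside.* Let $Q$ be the probability of the degree conditions on a fixed $X$. When they hold, there are at least $2^b$ ways to choose an ordered pair of distinct neighbors for every column. A fixed choice is present with probability $p^{2b}$. Independently, each row that it misses has an edge in $X$ with probability at most $pb\le0.01$. Summing over all maps from $2b$ positions to $a$ rows gives

$$Q\le2^{-b}p^{2b}(2b)!\,[z^{2b}](e^z-1+0.01)^a\le p^{2b}(b!)^2(8/9)^b\,3.5^a.$$

The last step evaluates the series at $z=3/2$ and uses $(2b)!\le4^b(b!)^2$. We also have

$$\Pr(\mathcal I_T)\le\binom{h+a}a\binom{h+b}bP_h\,e^{-pah}\,Q,\qquad\frac{P_h}{P_{h+b}}\le\frac{5\,h!}{(h+b)!\,p^b},$$

where the second bound is Lemma 2(a) with $\kappa=0.52$.

Combining these bounds with (6) and $b!/a!\le b^{-(a-b)}$, we obtain

$$\sum_T\Pr(\mathcal I_T)\Pr(\mathcal O_T)\le5\binom n{a-b}\Big(\frac{3.5n}b\Big)^{a-b}\Big[\frac{28}9\,p(h+a)\,e^{-ph}\Big]^b.$$

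The function $(x+0.01)e^{-x}$ increases on $[0,0.51]$, so the bracket is at most $\frac{28}9\cdot0.52\,e^{-0.51}<0.98$. We have $b\ge0.0025/p=\Omega(n)$ and $a-b\le\epsilon n$. The factors before the bracket therefore contribute $\exp(O_d(\epsilon\log(1/\epsilon))\,n)$. For small $\epsilon$ the bound is exponentially small, and there are only $O(n^3)$ triples $(h,a,b)$. ∎

Lemma 5 also holds with rows and columns exchanged. By Lemmas 4 and 5, whp either $pn_0\ge0.51$ and Lemma 2(b) applies, or some cell has at least $0.0025/p$ rows and columns. In both cases a cell has linearly many rows and columns. This completes part 2. ∎

### B.4 Proof of part 3

Put $\gamma=3e^{-cp_{\min}/4}$. We may assume $\gamma<1/4$. For an integer $s\in[\gamma n,(1-\gamma)n]$, the probability that some $s$ rows have at most $s$ neighbors is at most

$$\binom ns^2e^{-ps(n-s)}\le\big[(e/\gamma)^2e^{-np/2}\big]^{\min(s,n-s)}\le\big[(e/3)^2+o(1)\big]^{\gamma n}.$$

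So whp there is no such set, for any $s$ in this range.

List the isolated rows, then the cells by decreasing ratio, then the isolated columns. Consider an initial segment with $a$ rows and $b$ columns. By (2), it contains all neighbors of its rows. Also $a\ge b$, because the ratios decrease and the overall ratio is one. Hence either $a<\gamma n$ or $b>(1-\gamma)n$, since otherwise $s=\max\{b,\lceil\gamma n\rceil\}$ gives a forbidden set.

At the step where the first alternative changes to the second, a single cell contributes more than $(1-2\gamma)n$ rows and more than $(1-2\gamma)n$ columns.

Every class whp has such a cell. The entries between classes are sampled independently of these cells, so whp every two of them are linked. By Theorem 1, a fraction at least $(1-2\gamma)^2\ge1-4\gamma$ of all entries is certain. ∎

## C Proof of Theorem 3

Give the entries independent Exp(1) arrival times, and let $t^*$ be the first time at which $G$ has no isolated vertex. The conditions of Corollary 1 fail before $t^*$ and are preserved by adding entries. It suffices to verify them at $t^*$.

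Fix a large constant $A$, and define $t$ by $\sum_km_ke^{-tm_k}=A$. Then $d_k=tm_k\ge\log(m_k/A)\to\infty$, uniformly in $k$. Independence of the rows gives $\Pr(t^*\le t)\le e^{-A}$, and a union bound gives

$$\Pr(t^*>2t)\le2\sum_km_ke^{-2d_k}=o(1).$$

The probability that some two classes have no observed entry between them at time $t$ is at most

$$\sum_{k<l}e^{-2tm_km_l}\le\Big(\sum_ke^{-d_k}\Big)^2\le\Big(\frac A{\min_km_k}\Big)^2=o(1).$$

Now suppose $t<t^*\le2t$. Fix a class and write $n=m_k$, $d=d_k$. There are two ways for $G_k$ to fail at time $t^*$.

- It has no perfect matching. Take a smallest set violating Hall's condition, on either side. Its size $s$ satisfies $2\le s\le(n+1)/2$, it has $s'=s-1$ neighbors, and together they span a connected graph. This forces $s(n-s+1)$ entries to be absent.
- It has a perfect matching but is disconnected. Then some component has $s$ rows and $s'=s$ columns, with $1\le s\le n/2$. This forces $2s(n-s)$ entries to be absent.

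In both cases, for $n\ge4$, the forced entries are all absent at time $t$ with probability at most $e^{-d\max(s,3)/2}$. Independently, a spanning tree on the $s+s'$ vertices must be present at time $2t$. The number of choices of vertices and tree is at most

$$2\binom ns\binom n{s'}s^{s'-1}(s')^{s-1}\le2(en)^{s+s'},$$

and each tree is present with probability at most $(2d/n)^{s+s'-1}$. The failure probability for this class is therefore

$$O\Big(n\sum_{s\ge1}(2ed)^{2s}e^{-d\max(s,3)/2}\Big)=O\big(nd^6e^{-3d/2}\big)=o(ne^{-d}),$$

uniformly in $k$. Summing over the classes gives $o(1)$. Letting $A\to\infty$ proves the hitting time statement.

For the limit law, we use the following result [13]: an $n\times n$ array with $n\log n+yn+o(n)$ uniformly chosen entries has no empty row or column with probability tending to $\exp(-2e^{-y})$.

By concentration of the hypergeometric distribution, the block of a class with $p_k=p_{\min}$ whp receives

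$$m_k\log m_k+(x-\log p_{\min})\,m_k+o(m_k)$$

entries. Blocks of larger classes whp have no empty row or column. Given their numbers of entries, the blocks are independent. Multiplying the $q$ limits gives $\exp(-2qp_{\min}e^{-x})$. ∎
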